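# Correlation Robust Influence Maximization Against Adaptive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the correlation robust model of Chen, Padmanabhan, Lim and Natarajan (2020), the greedy algorithm attains $1-1/e$ of the value of the best seed set fixed in advance. We extend this guarantee to policies that watch the cascade before choosing further seeds, and that can beat every fixed set by an unbounded factor. Suppose each edge either never fails or fails with probability at least $\delta$, and let $H=1+\ln(1/\delta)$. We show that an adaptive seed is worth at most $H$ fixed seeds, and that this rate is exact for every $\delta$. Consequently $\ell$ greedy seeds attain a fraction $1-\exp(-\ell/(k_0+k_1H))$ of the value of any policy with $k_0$ fixed and $k_1$ adaptive seeds. The case $k_1=0$ is the earlier guarantee. With equal budgets, greedy is within a factor $\ln(1/\delta)+1.59$ of the adaptive optimum. Unless NP = RP, no polynomial-time policy, even an adaptive one, is always within a factor $\ln(1/\delta)+0.30$.

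## 1 Introduction

A campaign on a social network starts from a few members and relies on them to reach the rest. The network is a directed graph $G=(V,E)$ with $n$ nodes. A random vector $\tilde{\mathbf c}\in\{0,1\}^E$ declares each edge $e$ live with probability $p_e$, and dead otherwise. A seed set $S$ influences the $R(\tilde{\mathbf c},S)$ nodes that it reaches along live edges. The independent cascade (IC) model of Kempe et al. (2003) takes the edges to be independent.

Chen et al. (2020) dropped independence. Writing $\Theta$ for the set of all joint laws with the marginals $p_e$, they studied

$$f^{corr}(S)=\min_{\theta\in\Theta}\mathbb E_\theta[R(\tilde{\mathbf c},S)].$$

They proved that this function is efficiently computable and submodular, so that greedy is a $(1-1/e)$-approximation to the best set of $k$ seeds. Against that benchmark the constant cannot be raised unless P = NP, since the case of sure edges contains maximum coverage (Feige, 1998).

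The benchmark, however, excludes campaigns that observe what their first seeds have achieved and then react. Chen et al. mention adaptivity as a possible extension without giving a guarantee. Their argument does not carry over. Their adversary cuts the network at one random distance from the seeds. An adaptive policy sees that cut and places a seed just behind it, and the marginals may leave no room for a second cut.

In this work we construct an adversary for adaptive policies. It keeps a growing set of virtual seeds, sampled from simulations of the policy, and cuts far enough out to enclose them. Each new virtual seed moves the cut past some edges without using up their failure probability. At the right sampling rate, these savings pay for cutting off the seeds that the policy actually chooses.

**Contributions:**

(1) In Section 3 we bound every policy with $k_0$ fixed and $k_1$ adaptive seeds, node by node, by a random fixed set of expected size at most $k_0+k_1H$.

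(2) In Section 4.1 we deduce the guarantee $1-\exp(-\ell/(k_0+k_1H))$ for the unchanged greedy algorithm. We also give a factor $2+\ln(n/k)$ that does not depend on $\delta$.

(3) We show that the factor of greedy is optimal among all polynomial-time policies up to an additive $1.28$, unless NP = RP. Under IC, in contrast, an efficient adaptive policy attains a constant factor.

(4) In Section 4.2 we show that the rate $H$ is exact. For $\delta\le1/2$, the largest ratio between the adaptive and non-adaptive optima lies in $[H-\delta^2,H]$.

The remaining proofs are in the supplementary material.

## 2 Related Work and Preliminaries

The closest work is Chen et al. (2020) and its journal version (Chen et al., 2025), which adds risk measures and mixtures with IC. We know of no earlier guarantee against adaptive policies in this model.

Under IC, Golovin and Krause (2011) showed that adaptive greedy attains $1-1/e$ when whole cascades are observed. Peng and Chen (2019) and D'Angelo et al. (2021) gave constant guarantees for non-adaptive greedy when only the edges leaving the seeds are observed. For whole cascades, de Azevedo and Hennebelle (2026) bound the IC adaptivity gap by $O(\log n/\log\log n)$. These analyses use that unobserved edges keep their law after conditioning on the feedback, which fails in $\Theta$. Indeed, the gap here can be of order $\log n$.

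Several of our tools have precedents. Cutting at a random radius is the adversary of Chen et al. (2020). Protecting a sampled set in advance and treating later arrivals separately is familiar from boosted sampling (Gupta et al., 2004) and robust covering (Gupta et al., 2014). Poisson clocks were used to bound adaptivity gaps by Asadpour and Nazerzadeh (2016). Our examples use the equal-revenue distribution from pricing. The hardness proof starts from Guruswami and Lee (2018) and ends with a pruning argument from the study of membership comparable sets (Ogihara, 1995; Sivakumar, 1999).

### 2.1 Preliminaries

Give edge $e$ the length $q_e=1-p_e$. Let $d(S,v)$ be the directed distance from $S$ to $v$, which is infinite if there is no path. Put $\pi_v(S)=[1-d(S,v)]^+$.

**Lemma 1** (Chen et al., 2020). *For every $S$, $f^{corr}(S)=\sum_{v\in V}\pi_v(S)$. This function is monotone and submodular.*

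For $\delta\in(0,1]$, a *$\delta$-network* is one in which every $q_e$ is either $0$ or at least $\delta$. Every network is a $\delta$-network for some $\delta$. Throughout, $H=1+\ln(1/\delta)$. Edges with $p_e=1$ are called *sure*.

## 3 The Correlation Robust Influence of a Policy

A *$(k_0,k_1)$-policy* $\sigma$ first seeds a fixed set $C$ with $|C|\le k_0$. It then chooses $k_1$ further seeds one at a time, with repetitions allowed. Before each choice it sees the state of every edge whose tail has been influenced so far. This is full-adoption feedback, so our upper bounds also cover policies that see less.

Policies are deterministic and are defined, arbitrarily if necessary, on all realizations. Coins that the adversary sees before choosing $\theta$ would add nothing. Let $\sigma(\mathbf c)$ be the final seed set under the realization $\mathbf c$. As in the original model, the adversary responds to the decision maker's choice:

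$$f^{corr}(\sigma)=\min_{\theta\in\Theta}\mathbb E_\theta\big[R(\tilde{\mathbf c},\sigma(\tilde{\mathbf c}))\big].$$

Let $\mathrm{OPT}(k_0,k_1)$ be the maximum over $(k_0,k_1)$-policies. Thus $\mathrm{OPT}(k,0)$ is the optimum of Chen et al., and $\mathrm{OPT}(0,k)=\mathrm{OPT}(1,k-1)$ is the fully adaptive optimum.

**Theorem 1.** *Let $\sigma$ be a $(k_0,k_1)$-policy.*

*(a) On a $\delta$-network, there are a law $\theta\in\Theta$ and a random set $\tilde S\subseteq V$ such that*

$$\mathbb P_\theta(\sigma\text{ influences }v)\le\mathbb E[\pi_v(\tilde S)]\qquad\text{for all }v\in V,$$

*and $|\tilde S|$ is stochastically at most $k_0+k_1+\mathrm{Poisson}(k_1\ln(1/\delta))$. In particular,*

$$f^{corr}(\sigma)\le\mathbb E[f^{corr}(\tilde S)],\qquad \mathbb E|\tilde S|\le k_0+k_1H.$$

*(b) On any network and for any $\epsilon\in(0,1]$, there are $\theta\in\Theta$ and $\tilde S$ with $\mathbb E|\tilde S|\le k_0+k_1\ln(1/\epsilon)$ such that*

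$$\mathbb P_\theta(\sigma\text{ influences }v)\le\epsilon+\mathbb E[\pi_v(\tilde S)]\qquad\text{for all }v\in V.$$

Here $f^{corr}(\tilde S)$ lets the adversary respond separately to each outcome of $\tilde S$. The bound therefore involves only the distance formula of Lemma 1.

The logarithm arises as follows. Suppose the adversary cuts at radius $r$ around its virtual seeds, and cuts around each real seed $s$ at a fresh uniform radius in $[0,r]$. The second cut crosses an edge with probability at most $1/r$ times the length of the edge that lies within distance $r$ of $s$. Making $s$ a virtual seed at radius $r$ would skip exactly this length. So the two effects balance if each adaptive seed is sampled at rate $dr/r$, and $\int_\delta^1dr/r=\ln(1/\delta)$.

## 4 Correlation Robustness: Maximization and Adaptivity Gap

### 4.1 The Adaptive Maximization Problem

A *polynomial-time policy* is an algorithm that receives the network, the budget $k$ and the observations so far, and returns the next seed in time polynomial in the size of the network.

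**Theorem 2.** *Fix $\delta<1/2$ and $0<\alpha<H-\ln2$. Suppose a polynomial-time policy $\sigma$ with $k$ seeds satisfies $f^{corr}(\sigma)\ge\mathrm{OPT}(0,k)/\alpha$ on all $\delta$-networks and for all $k$. Then NP = RP.*

The greedy algorithm comes within an additive constant of this limit without using any feedback. Let $S^g_\ell$ be its output after $\ell\le n$ steps, each of which adds a new node of largest marginal value of $f^{corr}$.

**Theorem 3.** *(a) On a $\delta$-network, for all $\ell \le n$ and all $k_0+k_1\ge1$,*

$$f^{corr}(S^g_\ell)\ge\left(1-\exp\Big(-\frac{\ell}{k_0+k_1H}\Big)\right)\mathrm{OPT}(k_0,k_1).$$

*In particular,*

$$\mathrm{OPT}(0,k)\le\Big(\ln\frac1\delta+\frac e{e-1}\Big)f^{corr}(S^g_k).$$

*(b) On any network, with $g=f^{corr}(S^g_k)$,*

$$\mathrm{OPT}(0,k)\le\big(2+\ln(n/g)\big)\,g\le\big(2+\ln(n/k)\big)\,g.$$

Taking $k_1=0$ and $\ell=k_0$ in (a) gives the guarantee of Chen et al. Taking $\ell\ge kH$ gives $1-1/e$ of the fully adaptive optimum $\mathrm{OPT}(0,k)$.

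With equal budgets, greedy attains $1-e^{-1/H}$ of the adaptive optimum. This exceeds $0.59$ when all $p_e\le0.1$, as in the trivalency model. It exceeds $0.44$ when every $p_e$ is the reciprocal of an integer, as in the weighted cascade model. By (b), the factor is also constant whenever greedy reaches a constant fraction of the network.

### 4.2 Adaptivity Gap

The *adaptivity gap* of an instance is $\mathrm{OPT}(0,k)/\mathrm{OPT}(k,0)$. Our lower bounds use *scales* $0<a_1<\dots<a_J\le1$ and the number

$$h=1+\sum_{j<J}\Big(1-\frac{a_j}{a_{j+1}}\Big).$$

As the scales fill a fixed interval $[a_1,a_J]$, $h$ tends to $1+\ln(a_J/a_1)$.

**Lemma 2.** *Let $\eta\ge0$, and let $F_1,\dots,F_J$ be events with $\mathbb P(F_j)\ge a_j-\eta$. Then $Y=\max_j\mathbf 1[F_j]/a_j$ satisfies $\mathbb E[Y]\ge h-\eta/a_1$.*

*Proof.* Put $b_j=1/a_j-1/a_{j+1}$ for $j<J$, and $b_J=1/a_J$. Then $Y\ge\sum_jb_j\mathbf 1[F_j]$, while $\sum_jb_ja_j=h$ and $\sum_jb_j=1/a_1$. ∎

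**Example 1:** Take a root $o$ and $k-1$ columns of $J$ relays each. The edge from $o$ to relay $j$ of a column has probability $1-a_j$. That relay has sure edges to $\lceil W/a_j\rceil$ private leaves.

Let $\sigma$ seed $o$ and then, in each column, the first relay whose edge from $o$ is dead, if there is one. Fix any $\theta\in\Theta$ and a column, and let $x_j$ be the probability that relay $j$ is seeded. That relay is influenced with probability $1-a_j+x_j$, and Lemma 2 gives $\sum_jx_j/a_j\ge h$. Hence

$$f^{corr}(\sigma)\ge f^{corr}(\{o\})+(k-1)Wh.$$

Adding any one node to $\{o\}$ gains at most $W+2$, so $f^{corr}(S)\le f^{corr}(\{o\})+(W+2)|S|$. A random set that matches $\sigma$ therefore has expected size at least $(k-1)hW/(W+2)$.

**Example 2:** In Example 1, give the edges from relay $j$ to its leaves probability $a_j$. By the union bound, $\sigma$ influences each such leaf with probability at least $(1-a_j+x_j)-(1-a_j)=x_j$. Every leaf is now at distance $1$ from $o$. Thus $f^{corr}(\{o\})\le1+kJ$, and every other node has value at most $W+2$. This gives

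$$\frac{\mathrm{OPT}(0,k)}{\mathrm{OPT}(k,0)}\ge\frac{(k-1)Wh}{1+kJ+k(W+2)}.\tag{1}$$

In both examples the policy looks only at the edges leaving its first seed. They give the following theorem.

**Theorem 4.** *(a) For no $\delta\in(0,1]$ can $H$ be replaced by a smaller number in the bound $\mathbb E|\tilde S|\le k_0+k_1H$ of Theorem 1(a).*

*(b) The adaptivity gap of a $\delta$-network is at most $H$. For $\delta\le1/2$, its supremum over $\delta$-networks and budgets is at least $H-\delta^2$.*

*(c) For each $k\ge2$ there are networks with $n\to\infty$ whose adaptivity gap is at least $(1-1/k-o(1))\ln(n/k)$.*

So the leading coefficient in Theorem 3(b) is also best possible, and the gap is unbounded already for two seeds.

## 5 Conclusions and Extensions

In the correlation robust model, an adaptive seed is worth up to $1+\ln(1/\delta)$ fixed seeds and never more. This extends the greedy guarantee from fixed sets to all adaptive policies. Although the adaptive optimum can be much larger than the non-adaptive one, no efficient policy has a substantially better worst-case factor than greedy unless NP = RP.

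For $\delta<1/2$ we have located the best polynomial-time factor between $\ln(1/\delta)+1-\ln2$ and $\ln(1/\delta)+e/(e-1)$. The exact additive constant remains open. Since Theorem 1 holds node by node, Theorem 3(a) also holds for nonnegative node weights, with the same proof.

## Broader Impact

This work is theoretical. Its bounds limit how much worst-case influence a campaign gives up by not monitoring the people it reaches, and how many extra seeds would make up for that. Like other seeding methods, greedy can be used to spread harmful as well as useful content.

## References

A. Asadpour and H. Nazerzadeh (2016). Maximizing stochastic monotone submodular functions. *Management Science* 62(8).

L. Chen, D. Padmanabhan, C. C. Lim and K. Natarajan (2020). Correlation robust influence maximization. *NeurIPS*. arXiv:2010.14620.

L. L. Chen, C. C. Lim, D. Padmanabhan and K. Natarajan (2025). Robustness to dependency in influence maximization. *Management Science* 71(3), 2696–2713.

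G. D'Angelo, D. Poddar and C. Vinci (2021). Improved approximation factor for adaptive influence maximization via simple greedy strategies. *ICALP*.

G. de Azevedo and U. Hennebelle (2026). Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973.

U. Feige (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

D. Golovin and A. Krause (2011). Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR* 42.

A. Gupta, V. Nagarajan and R. Ravi (2014). Thresholded covering algorithms for robust and max-min optimization. *Mathematical Programming* 146.

A. Gupta, M. Pál, R. Ravi and A. Sinha (2004). Boosted sampling: approximation algorithms for stochastic optimization. *STOC*.

V. Guruswami and E. Lee (2018). Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38. ECCC TR14-043.

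D. Kempe, J. Kleinberg and É. Tardos (2003). Maximizing the spread of influence through a social network. *KDD*.

M. Ogihara (1995). Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24(5).

B. Peng and W. Chen (2019). Adaptive influence maximization with myopic feedback. *NeurIPS*.

D. Sivakumar (1999). On membership comparable sets. *JCSS* 59(2).

L. Valiant and V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.

# Supplementary Material

## A Proof of Theorem 1

Fix $\sigma$, with fixed set $C$, and fix a set $N\subseteq E$. We first build a law under which the edges of $N$ are always dead and every other edge $e$ is dead with probability at most $q_e$. Mixing over $N$ will then make the marginals exact.

Write $B(S,r)=\{v:d(S,v)\le r\}$ and $S+s=S\cup\{s\}$.

### A.1 One scenario

For $S\supseteq C$ and $0\le r<1$, the *scenario* $X(S,r)$ generates sets $\emptyset=A_{-1}\subseteq A_0\subseteq\dots\subseteq A_{k_1}$ and a realization, as follows.

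- At step $0$, put $A_0=B(S,r)$.
- At step $i=1,\dots,k_1$, let $s_i$ be the next seed of $\sigma$. Draw a fresh $r_i$ uniformly from $[0,r]$, and put $A_i=A_{i-1}\cup B(\{s_i\},r_i)$.
- At the end of each step $i\ge0$, decide all edges with tail in $A_i\setminus A_{i-1}$. Such an edge is dead if it lies in $N$ or its head is outside $A_i$. Otherwise it is live.
- Edges still undecided after the last step are dead exactly when they lie in $N$.

The set $A_i$ contains all seeds chosen up to step $i$, and no live edge leaves it. It therefore contains all nodes influenced so far. Hence every edge that $\sigma$ sees before choosing $s_{i+1}$ has already been decided. The scenario is thus well defined, and $s_1,\dots,s_{k_1}$ are the seeds that $\sigma$ chooses on the final realization.

For a node $u$ and $a\in[0,1]$, let $\mathcal E_{u,a}$ be the event that one of the following holds:

- $u\in A_0$ and $r<d(S,u)+a$;
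- for some $i\ge1$, $u\in A_i\setminus A_{i-1}$ and $r_i<d(\{s_i\},u)+a$.

If an edge $e=(u,v)\notin N$ is dead, then $v$ lies outside the ball through which $u$ entered. By the triangle inequality, $\mathcal E_{u,q_e}$ occurs. If $u$ is influenced, then $\mathcal E_{u,1}$ occurs, because all radii are below $1$.

Define

$$\dot\psi_{u,a}(S,r)=\mathbf 1[d(S,u)\le r<d(S,u)+a],$$

$$\psi_{u,a}(S,r)=\int_0^r\dot\psi_{u,a}(S,\rho)\,d\rho=\min\{a,[r-d(S,u)]^+\}.$$

The function $\psi_{u,a}$ is nondecreasing in $S$ and at most $a$, and $\psi_{u,1}(S,1)=\pi_u(S)$. We drop the subscripts when they are clear.

**Lemma 3.** *For $0<r<1$, in the scenario $X(S,r)$,*

$$\mathbb P(\mathcal E_{u,a})\le\dot\psi(S,r)+\frac1r\sum_{i=1}^{k_1}\mathbb E\big[\psi(S+s_i,r)-\psi(S,r)\big].\tag{2}$$

*Proof.* If $d(S,u)\le r$, then $u\in A_0$. The left side then equals $\dot\psi(S,r)$, and the sum is nonnegative.

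If $d(S,u)>r$, then $\psi(S,r)=0$, and $\mathcal E_{u,a}$ requires

$$d(\{s_i\},u)\le r_i<d(\{s_i\},u)+a$$

for some $i\ge1$. Given $s_i$, the radius $r_i$ is uniform on $[0,r]$. This event therefore has conditional probability $\psi(\{s_i\},r)/r\le\psi(S+s_i,r)/r$. Sum over $i$. ∎

### A.2 The virtual seeds

Fix $\tau\in(0,1]$ and a deterministic set $S_\tau\supseteq C$. We grow random sets $S_r$ for $\tau\le r\le1$.

Take a Poisson process on $(\tau,1)$ with intensity $k_1/r$. At each of its points $r$, run a fresh copy of $X(S_{r-},r)$, choose $i\in\{1,\dots,k_1\}$ uniformly, and set $S_r=S_{r-}+s_i$. Between points the set is constant. The number of points is Poisson with mean $k_1\ln(1/\tau)$.

Let $P_{u,a}(r)$ be the probability of $\mathcal E_{u,a}$ in a fresh copy of $X(S_r,r)$, averaged over $S_r$.

**Lemma 4.** *For all $u$ and $a$,*

$$\int_\tau^1P_{u,a}(r)\,dr\le\mathbb E[\psi(S_1,1)]-\psi(S_\tau,\tau).$$

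*Proof.* Along each trajectory,

$$\psi(S_1,1)-\psi(S_\tau,\tau)=\int_\tau^1\dot\psi(S_r,r)\,dr+\sum_{\text{points }r}\big[\psi(S_r,r)-\psi(S_{r-},r)\big].$$

Points arrive at rate $k_1/r$, and each index $i$ is chosen with probability $1/k_1$. By the compensation formula for a Poisson process, the last sum has expectation

$$\int_\tau^1\frac1r\sum_{i=1}^{k_1}\mathbb E\big[\psi(S_r+s_i,r)-\psi(S_r,r)\big]\,dr,$$

where the $s_i$ come from a fresh copy of $X(S_r,r)$. So the expected total change of $\psi$ is the integral over $r$ of the right side of (2), averaged over $S=S_r$. Apply Lemma 3. ∎

### A.3 The adversary

Define a law $\theta_N$ by drawing $\tilde r$ uniformly from $[0,1)$, independently of the sets $S_r$. If $\tilde r\ge\tau$, output the realization of a fresh copy of $X(S_{\tilde r},\tilde r)$. The two parts of the theorem differ in what happens when $\tilde r<\tau$.

**Part (a).** Take $\tau=\delta$. When $\tilde r<\delta$, output the realization of $X(C,0)$, which is deterministic. Let $S_\delta$ consist of $C$ and the $k_1$ seeds chosen in that scenario.

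Suppose $e=(u,v)\notin N$ is dead in $X(C,0)$. Then $\mathcal E_{u,q_e}$ occurs with all radii zero, so $d(S_\delta,u)=0$ and $q_e>0$. In a $\delta$-network this forces $q_e\ge\delta$, and hence $\psi_{u,q_e}(S_\delta,\delta)=\delta$. Similarly, $\psi_{u,1}(S_\delta,\delta)=\delta$ if $u$ is influenced in $X(C,0)$.

In both cases the contribution of $\{\tilde r<\delta\}$ is at most the term subtracted in Lemma 4. Therefore

$$\mathbb P_{\theta_N}(e\text{ is dead})\le\mathbb E[\psi_{u,q_e}(S_1,1)]\le q_e\qquad\text{for }e=(u,v)\notin N,\tag{3}$$

$$\mathbb P_{\theta_N}(\sigma\text{ influences }u)\le\mathbb E[\pi_u(S_1)]\qquad\text{for }u\in V.\tag{4}$$

Moreover, $|S_1|$ is at most $k_0+k_1$ plus the number of Poisson points.

**Part (b).** Take $\tau=\epsilon$ and $S_\epsilon=C$. When $\tilde r<\epsilon$, let exactly the edges of $N$ be dead. Lemma 4 gives (3) again, and gives (4) with $\epsilon$ added on the right. Now $|S_1|$ is at most $k_0$ plus the number of Poisson points.

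**Exact marginals.** In either part, let $\mathbf m^N$ be the vector of probabilities that the edges are dead under $\theta_N$. Then $m^N_e=1$ for $e\in N$, and $m^N_e\le q_e$ otherwise.

We claim that $\mathbf q$ lies in the convex hull of the vectors $\mathbf m^N$. If not, some $\boldsymbol\lambda$ satisfies $\sum_e\lambda_e(m^N_e-q_e)>0$ for every $N$. But for $N=\{e:\lambda_e<0\}$ every term of this sum is nonpositive, a contradiction.

Choose weights that express $\mathbf q$ as a convex combination of the $\mathbf m^N$. Mix the laws $\theta_N$ with these weights to get $\theta\in\Theta$. Mix the corresponding sets $S_1$ with the same weights to get $\tilde S$. Inequality (4) and the size bounds are preserved by mixing. Summing over the nodes and using Lemma 1 gives the bound on $f^{corr}(\sigma)$. ∎

## B Proof of Theorem 2

We use two published results.

**Guruswami and Lee (2018).** *Fix integers $Q,t\ge2$ and $\epsilon>0$. There is a polynomial-time map from CNF formulas to $Qt$-uniform hypergraphs with the following properties. If the formula is satisfiable, the vertices can be colored with $t$ colors so that each hyperedge contains at least $Q-1$ vertices of each color. If it is unsatisfiable, every set containing at least an $\epsilon$ fraction of the vertices contains a hyperedge.*

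**Valiant and Vazirani (1986).** *If a polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one, then NP = RP.*

### B.1 The network

Choose $t\ge2$ so that the multiples of $1/(2t)$ in $[\delta,1/2]$, taken as scales $a_1<\dots<a_J=1/2$, have $h>\alpha$. This is possible because $h\to H-\ln2$ as $t\to\infty$.

Next choose large integers $Q$ and $1/\epsilon$, then a large integer $D$, and then $k_*$, so that for all $k\ge k_*$,

$$(k-1)\Big(h-\frac{2\epsilon}\delta-\frac{2J}{\epsilon D}\Big)>\alpha\Big(1+k+\frac k{Q\delta}\Big).\tag{5}$$

All of these are constants. Put $\beta=1-1/D$.

Fix a bound $s$ on formula size. The hypergraphs of such formulas have at most $\nu_0=\mathrm{poly}(s)$ vertices. Let $\nu\ge\nu_0$ be the least multiple of $Qt/\epsilon$ for which

$$k:=1+\frac{\epsilon\nu}{Qt}\ge k_*.$$

By taking disjoint copies, which preserves both properties above, we give every hypergraph between $\nu$ and $2\nu$ vertices. Put $b=kJD+1$ and $M=b^D$. Both are polynomial in $s$.

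Given $M$ formulas $\varphi_m$ of size at most $s$, with hypergraphs $\mathcal H_m$, build the following network. It has a root $o$ and a *block* $(m,j)$ for each formula and scale. The block contains:

- a *relay* $y$ for each vertex of $\mathcal H_m$, with a *root edge* $(o,y)$ of probability $1-a_j$;
- for each relay, a *prize* of $w_j=W/(Qta_j)$ nodes, consisting of a center with sure edges to the others, and a *prize edge* of probability $\beta a_j$ from the relay to the center;
- for each hyperedge, a node with sure edges to its $Qt$ relays.

Here $W$ is the least multiple of $Q\cdot t!$ that is at least the number of nodes outside the prizes. Each $w_j$ is then an integer. The result is a $\delta$-network of polynomial size.

### B.2 Eliminating one formula

**Lemma 5.** *Given a policy $\sigma$ as in Theorem 2, one can find in polynomial time an index $m^*$ such that $\varphi_{m^*}$ is not the only unsatisfiable formula among the $M$.*

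*Proof.* Identify the indices with the grid $\{1,\dots,b\}^D$. It has $Db^{D-1}$ axis-parallel lines.

For a line $I$ and a scale $j$, define a realization $\mathbf c^{I,j}$. Sure edges are live and prize edges are dead. A root edge of block $(m,j')$ is dead exactly when $m\in I$ and $j'\ge j$.

Run $\sigma$ with budget $k$ on each of these realizations. The runs use at most $kJDb^{D-1}<M$ seeds in total. So there is an index $m^*$ none of whose blocks receives a seed in any run. Output it.

Suppose that $\varphi_{m^*}$ is the only unsatisfiable formula. We show that $\sigma$ violates its guarantee.

*The optimum is large.* Consider the policy that first seeds $o$. Let $F_j$ be the event that at least a $2\epsilon$ fraction of the root edges of block $(m^*,j)$ are dead. Under any $\theta\in\Theta$ the expected dead fraction is $a_j$, so $\mathbb P(F_j)\ge a_j-2\epsilon$.

If some $F_j$ occurs, the policy takes the least such $j$. In that block it seeds the nodes of $k-1$ disjoint hyperedges all of whose relays have dead root edges. These can be picked one by one: they use only $\epsilon\nu$ relays in total, so at least an $\epsilon$ fraction of the relays always remains available.

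For a relay $y$ in block $(m^*,j)$, let $x_y$ be the probability that it lies in a chosen hyperedge. It is influenced with probability at least $1-a_j+x_y$. Its prize is therefore influenced with probability at least

$$(1-a_j+x_y)-(1-\beta a_j)=x_y-a_j/D.$$

Sum over the relays of $m^*$ with weights $w_j$. The terms $x_y$ contribute $(k-1)W\,\mathbb E[Y]$, with $Y$ as in Lemma 2. The subtracted terms contribute at most

$$\frac{2\nu JW}{QtD}=(k-1)W\cdot\frac{2J}{\epsilon D}.$$

Lemma 2 now gives

$$\mathrm{OPT}(0,k)\ge(k-1)W\Big(h-\frac{2\epsilon}\delta-\frac{2J}{\epsilon D}\Big).\tag{6}$$

*The value of $\sigma$ is small.* For each $m\ne m^*$, fix a coloring of $\mathcal H_m$ as in the theorem of Guruswami and Lee. Independently draw $U$ and $U'$ uniformly from $[0,1]$, and a line $I$ uniformly from the $D$ lines through $m^*$. For $m\ne m^*$ put $\xi_m=\mathbb P(m\in I)\le1/D$. Sure edges are always live, and the other edges are set as follows.

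- If $U\le1/2$, let $j$ be least with $U\le a_j$, and use $\mathbf c^{I,j}$ with one change. When $U'\le\beta$, the prize edges of the blocks $(m^*,j')$ with $j'\ge j$ are live.
- If $U>1/2$, choose in each block $(m,j)$ with $m\ne m^*$ a uniformly random set of $2a_jt$ colors, and *mark* the relays of those colors. A marked relay has a dead root edge exactly when $U'\le1-\xi_m$, and a live prize edge exactly when $U'\le\beta$. All unmarked relays have live root edges and dead prize edges.

This law lies in $\Theta$. In block $(m^*,j)$, a root edge is dead with probability $a_j$ and a prize edge is live with probability $\beta a_j$. In block $(m,j)$ with $m\ne m^*$, these probabilities are

$$a_j\xi_m+\tfrac12\cdot2a_j(1-\xi_m)=a_j\qquad\text{and}\qquad\tfrac12\cdot2a_j\beta=\beta a_j.$$

Suppose $U\le1/2$. The tails of the changed edges have dead root edges, so they can be influenced only by a seed in their own block. By induction on the seeds and the choice of $m^*$, the run of $\sigma$ coincides with its run on $\mathbf c^{I,j}$, and none of these tails is influenced. Prize nodes are then reached only from seeds inside prizes. Each seed reaches at most $w_1\le W/(Q\delta)$ of them.

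Suppose $U>1/2$. Since $\beta\le1-\xi_m$, every relay with a live prize edge has a dead root edge. So $o$ reaches no prize. A relay or a prize node reaches at most $w_1$ prize nodes. A hyperedge of scale $j$ contains at most

$$Qt-(t-2a_jt)(Q-1)\le2a_jQt+t$$

marked relays, so its node reaches at most $(2a_jQt+t)w_j\le2W+W/(Q\delta)$ prize nodes.

Each case has probability $1/2$, and there are at most $W$ nodes outside the prizes. Hence

$$f^{corr}(\sigma)\le W\Big(1+k+\frac k{Q\delta}\Big).\tag{7}$$

By (5), (6) and (7), $\alpha f^{corr}(\sigma)<\mathrm{OPT}(0,k)$, a contradiction. ∎

### B.3 Finding a unique satisfying assignment

Let $\varphi$ have exactly one satisfying assignment. For a nonempty prefix $z$ of an assignment, let $\varphi_z$ be $\varphi$ with one extra clause that excludes the assignments starting with $z$. Then $\varphi_z$ is unsatisfiable exactly when $z$ is a prefix of the solution. All these formulas have size at most some $s=\mathrm{poly}(|\varphi|)$, which fixes $M$.

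Maintain a list of distinct prefixes of a common length, starting from the empty prefix. In each round, extend every member by one bit in both ways. Then, while the list has at least $M$ members, apply Lemma 5 to the formulas $\varphi_z$ of any $M$ members and delete the member returned.

The true prefix is never deleted, because whenever it is among the $M$, its formula is the only unsatisfiable one. The list never exceeds $2M$ members. After one round per variable, we test the remaining assignments and find the solution. This takes polynomial time, so NP = RP. ∎

## C Proof of Theorem 3

Write $g_i=f^{corr}(S^g_i)$. By Lemma 1 and the greedy choice, every set $S$ satisfies

$$f^{corr}(S)\le g_i+|S|\,(g_{i+1}-g_i)\qquad\text{for }0\le i<n.\tag{8}$$

**(a)** Put $K=k_0+k_1H\ge1$ and $\mathrm{OPT}=\mathrm{OPT}(k_0,k_1)$. Apply Theorem 1(a) to an optimal policy, and average (8) over $\tilde S$. This gives $\mathrm{OPT}\le g_i+K(g_{i+1}-g_i)$, that is,

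$$\mathrm{OPT}-g_{i+1}\le(1-1/K)(\mathrm{OPT}-g_i).$$

Iterating from $g_0=0$ yields $g_\ell\ge(1-e^{-\ell/K})\,\mathrm{OPT}$.

For the second claim, the function $x\mapsto1/(1-e^{-x})-1/x$ is increasing, since its derivative is $1/x^2-1/(4\sinh^2(x/2))>0$. Comparing $x=1/H$ with $x=1$ gives

$$\frac1{1-e^{-1/H}}\le H+\frac1{e-1}=\ln\frac1\delta+\frac e{e-1}.$$

**(b)** Every seed counts itself, so $k\le g\le n$. Greedy increments are nonincreasing, so $g_k-g_{k-1}\le g/k$. Apply Theorem 1(b) with $\epsilon=g/n$, and (8) with $i=k-1$:

$$\mathrm{OPT}(0,k)\le\epsilon n+g_{k-1}+k\ln(1/\epsilon)\cdot\frac gk\le\big(2+\ln(n/g)\big)g.\qquad∎$$

## D Proof of Theorem 4

**(a)** In Example 1, let the scales fill $[\delta,1]$, so that the network is a $\delta$-network and $h\to H$. The policy there is a $(1,k-1)$-policy. If the bound held with $H'$ in place of $H$, we would have

$$1+(k-1)H'\ge\frac{(k-1)hW}{W+2}.$$

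Letting $W$ and $k$ grow and refining the scales gives $H'\ge H$.

**(b)** By submodularity, a uniformly random $k$-subset of a larger set $S$ has expected value at least $(k/|S|)f^{corr}(S)$. Hence $f^{corr}(S)\le\max\{1,|S|/k\}\,\mathrm{OPT}(k,0)$ for every $S$.

For a $(0,k)$-policy, Theorem 1(a) bounds $|\tilde S|$ stochastically by a variable that is at least $k$ and has mean $kH$. So $\mathrm{OPT}(0,k)\le H\cdot\mathrm{OPT}(k,0)$.

For the lower bound, use Example 2 with $a_J=1$ and the other scales filling $[\delta,1-\delta]$. This is a $\delta$-network. As $W$ and $k$ grow and the scales are refined, the right side of (1) tends to

$$1+\ln\frac{1-\delta}\delta+\delta=H-\sum_{i\ge2}\frac{\delta^i}i\ge H-\frac{\delta^2}{2(1-\delta)}\ge H-\delta^2.$$

**(c)** For a large integer $L$, use Example 2 with $J=L^2$, $a_j=e^{(j-J)/L}$ and $W=L^3$. Then

$$h=1+(L^2-1)(1-e^{-1/L})=(1+o(1))L.$$

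Also $n\le1+kJ(2+We^L)$, so $\ln(n/k)\le(1+o(1))L$. The denominator in (1) is $(1+o(1))kW$. The gap is therefore at least $(1-1/k-o(1))\ln(n/k)$. ∎
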